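# How many priors does optimal stopping under drift ambiguity need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted perpetual optimal stopping of a $d$-dimensional Brownian motion with a fixed starting point, when the drift is only known to lie in a Euclidean ball. For $d=1$, Christensen found a one-parameter family that contains a worst-case prior for every reward. We ask how many priors are needed to reproduce the values of all rewards in a class up to an error $\varepsilon$. For uniformly continuous rewards with values in $[0,1]$, this number has order $\varepsilon^{-1/2}$ if $d=1$, while its logarithm has order $\varepsilon^{-d}$ if $d\ge2$. For nonnegative rewards in the unit ball of $C^2(\mathbb R^2)$, the logarithm is $\varepsilon^{-s+o(1)}$. The exponent $s$ is given by an extremal problem for planar harmonic measure and satisfies $0.37<s\le 2/3$.

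## 1 Introduction

A decision maker who distrusts the drift of her model may judge each stopping rule by its least favourable expectation over a set of priors. The standard continuous-time model goes back to [CE], and the general theory of such stopping problems was developed in [R] and [CR]. The set of priors is very large, since it contains all adapted drifts below a given bound. Explicit solutions rest on the fact that few of them matter.

Christensen [C] made this precise for one-dimensional diffusions. Whatever the reward, the value is the lower envelope of its majorants in a two-parameter family, and some worst-case prior pushes the process towards a single reference point. Alvarez and Christensen carried this over to homogeneous rewards of two factors [AC1], and to rewards that depend on a linear combination of the coordinates or on the radius [AC3]. These problems reduce to one dimension. In [AC2] they suggest that further factors will call for several reference points. Envelope representations have also been obtained for other nonlinear expectations [KM] and, by an iterative construction, for multidimensional problems without ambiguity [Mo]. We know of no lower bound on the number of priors that such a solution method must use.

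In this article we find the growth of this number. We consider Brownian motion started at the origin, with drift in a Euclidean ball, a positive discount rate and an infinite horizon. Let $N(\varepsilon)$ be the least number of priors that reproduce, up to $\varepsilon$, the values of all rewards in a given class.

In Section 2 we treat uniformly continuous rewards with values in $[0,1]$. We prove
$$N(\varepsilon)\asymp\varepsilon^{-1/2}\quad(d=1),\qquad\qquad \log N(\varepsilon)\asymp\varepsilon^{-d}\quad(d\ge2).$$
So the family from [C] has the optimal size on the line, and nothing of comparable size exists in higher dimensions.

The rewards behind the second bound have very large derivatives. In Section 3 we therefore take $d=2$ and also bound the first two derivatives by one. Then
$$\log N(\varepsilon)=\varepsilon^{-s+o(1)},$$
where $s$ depends neither on the discount rate nor on the degree of ambiguity. We identify $s$ through the universal multifractal behaviour of harmonic measure. We do not compute its numerical value, but show that $0.37<s\le2/3$. As a consequence, for $d\geq2$ no Hölder continuous family with finitely many bounded parameters contains a worst-case prior for every smooth reward.

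Several classical ideas enter the proofs. The lower bounds use bumps with independent signs [KT], finely perforated domains [CM], and the approximation of extremal domains by self-similar ones [CJ], [Ma]. The upper bound in Section 3 uses adaptive dyadic partitions [BiS] and iterated interior estimates as in [BH].

## 2 Small sets of priors

### 2.1 Setting and two basic estimates

Fix $\kappa,r>0$. Let $X$ be the coordinate process on $C([0,\infty),\mathbb R^d)$ and let $Q$ be Wiener measure, with $X_0=0$. Let $\mathcal P$ be the set of laws under which $X_t-\int_0^t\theta_u\,du$ is a standard Brownian motion, for some progressively measurable $\theta$ with $|\theta|\le\kappa$. Put
$$J(g,\tau,P)=\mathbb E^P\big(e^{-r\tau}g(X_\tau)1_{\{\tau<\infty\}}\big),\qquad v(g)=\sup_\tau\inf_{P\in\mathcal P}J(g,\tau,P).$$
For a finite set $\mathcal Q\subset\mathcal P$ define
$$v^-_{\mathcal Q}(g)=\sup_\tau\min_{P\in\mathcal Q}J(g,\tau,P),\qquad v^+_{\mathcal Q}(g)=\min_{P\in\mathcal Q}\sup_\tau J(g,\tau,P).$$
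Let $N^\pm(\varepsilon,\mathcal G)$ be the least size of a set $\mathcal Q$ with $v^\pm_{\mathcal Q}(g)\le v(g)+\varepsilon$ for all $g\in\mathcal G$. Thus $N^-$ asks that $\mathcal Q$ can replace $\mathcal P$, and $N^+$ asks that $\mathcal Q$ contains an $\varepsilon$-worst-case prior for each reward. Since $N^-\le N^+$, we bound $N^-$ from below and $N^+$ from above. The classes are
$$\mathcal G_0=\{g:\mathbb R^d\to[0,1]\text{ uniformly continuous}\},\qquad \mathcal G_2=\{g\in\mathcal G_0\cap C^2:\ |\nabla g|\le1,\ \|D^2g\|\le1\}.$$
Throughout, $\varepsilon$ is small. Positive constants $c,C$ may change from line to line and may depend on $d,\kappa,r$.

For a Borel vector field $F$, let $P_F$ be the prior with drift $-\kappa F(X_t)/|F(X_t)|$, where $0/0=0$. Let $\mathcal W$ be the space of bounded functions with bounded gradient and bounded distributional Laplacian, and put
$$\mathcal Lu=ru+\kappa|\nabla u|-\tfrac12\Delta u .$$
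For $u\in\mathcal W$, the Itô–Krylov formula [K] gives
$$J(u,\tau,P)=u(0)+\mathbb E^P\int_0^\tau e^{-rt}\big(\kappa|\nabla u|+\theta_t\cdot\nabla u-\mathcal Lu\big)(X_t)\,dt.\tag{1}$$

We use three standard facts.

**(A)** Let $P\in\mathcal P$ and let $Y\ge0$ be $\mathcal F_1$-measurable. By Girsanov's theorem, $\mathbb E^PY\le C_q(\mathbb E^QY^q)^{1/q}$ for $q>1$, and $\mathbb E^PY\ge e^{-\kappa^2}(\mathbb E^QY)^2$ if $Y\le1$. Also $|P(E)-Q(E)|\le\kappa\sqrt t$ for $E\in\mathcal F_t$. The same bounds hold conditionally after a stopping time.

**(B)** For Markovian drifts bounded by $\kappa$, the transition densities $p_t$ obey uniform two-sided Gaussian bounds for $t\le1$ [A]. Moreover $\mathbb E_xe^{c|X_t-x|}\le Ce^{rt/2}$ for small $c$. Hence
$$\int_0^\infty e^{-rt}p_t(x,x+y)\,dt\le\Phi(y):=Ce^{-c|y|}\cdot\begin{cases}1,&d=1,\\ 1+\log^+(1/|y|),&d=2,\\ 1+|y|^{2-d},&d\ge3.\end{cases}$$

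**(C)** We have $\mathcal Lu-\mathcal Lu'=(r-\frac12\Delta+b\cdot\nabla)(u-u')$ for some Borel field with $|b|\le\kappa$. So the maximum principle and interior elliptic estimates apply to differences. For bounded Borel $f,g$ and $\lambda\ge0$, the equation $\mathcal Lu=f+\lambda(g-u)^+$ has a unique solution in $\mathcal W$ and satisfies the comparison principle. The Dirichlet problem on a ball is also uniquely solvable. See [GT] and [K].

All upper bounds for $d\geq 2$ start from the following lemma.

**Lemma 2.1.** *Let $g\in\mathcal G_0$ and $\varepsilon>0$. There is $u\in\mathcal W$ with $0\le u\le1$ and $\mu:=\mathcal Lu\ge0$ such that, for every $F$,*
$$\sup_\tau J(g,\tau,P_F)\le v(g)+\varepsilon+\sup_\tau\mathbb E^{P_F}\int_0^\tau e^{-rt}\big(2\kappa|\nabla u-F|-\mu\big)(X_t)\,dt.$$
*If $g\in\mathcal G_2$, then $\mu\le C$ and $|\nabla u|\le C$, uniformly in $g$ and $\varepsilon$.*

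*Proof.* Let $u$ solve the penalized equation $\mathcal Lu=\lambda(g-u)^+$. Comparison gives $0\le u\le1$. Stopping when $g\ge u$ for the first time and using (1), we get $v(g)\ge u(0)$.

Choose $\tilde g\in C_b^2$ with $g-\varepsilon/2\le\tilde g\le g$, and put $M=\sup|\mathcal L\tilde g|$. Then $\tilde g-M/\lambda$ is a subsolution, so $g\le u+\varepsilon$ for large $\lambda$. Now apply (1) and the inequality $|y|-y\cdot F/|F|\le2|y-F|$.

If $g\in\mathcal G_2$, take $\tilde g=g$. Then $\mu\le M\le C$, and interior estimates bound $\nabla u$. ∎

The next lemma gives the lower bounds. Let $\mathbf e$ be the first unit vector and $\tau_K$ the entrance time of $K$. Write
$$\|f\|_*=\sup_{P\in\mathcal P}\mathbb E^P\int_0^\infty e^{-rt}|f(X_t)|\,dt.$$

**Lemma 2.2.** *Let $K$ be closed, let $E_1,\dots,E_n$ be disjoint Borel sets, and let $b,t_0>0$ and $f\ge0$. Assume the following.*

*(i) For each $\xi\in\{\pm1\}^n$ there is a nonnegative $u_\xi\in\mathcal W$ with $\mathcal Lu_\xi\ge-f$ everywhere, $\mathcal Lu_\xi\le f$ outside $K$, and $|\nabla u_\xi-\xi_jb\,\mathbf e|\le b/2$ on each $E_j$.*

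*(ii) For each $P\in\mathcal P$, at least $n/2$ indices $j$ satisfy $\mathbb E^P\int_0^{\tau_K}e^{-rt}1_{E_j}(X_t)\,dt\ge t_0$.*

*Then for every $\mathcal Q$ with $|\mathcal Q|<e^{n/16}$ there is $\xi$ such that*
$$v^-_{\mathcal Q}(u_\xi)\ge v(u_\xi)+\kappa bt_0n/64-2\|f\|_*.$$

*Proof.* Formula (1) with the prior $P_{\nabla u_\xi}$ gives $v(u_\xi)\le u_\xi(0)+\|f\|_*$.

On $E_j$ the gradient of $u_\xi$ has length at least $b/2$ and makes an angle of at most $\pi/6$ with $\xi_j\mathbf e$. Hence the nonnegative term $\kappa|\nabla u_\xi|+\theta\cdot\nabla u_\xi$ is at least $\kappa b/4$ there, whenever $\xi_j\,\theta\cdot\mathbf e\ge0$.

Fix $P$. For each index in (ii), choose a sign $\sigma_j$ such that the times with $\sigma_j\,\theta_t\cdot\mathbf e\ge0$ contribute at least $t_0/2$ to the expectation. Let $\xi$ be uniformly distributed. By Hoeffding's inequality, $\xi_j=\sigma_j$ for at least $n/8$ of these indices, except with probability at most $e^{-n/16}$. So one $\xi$ has this property for all $P\in\mathcal Q$. For this $\xi$ and all $P\in\mathcal Q$, formula (1) gives
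$$J(u_\xi,\tau_K,P)\ge u_\xi(0)+\kappa bt_0n/64-\|f\|_*.\qquad∎$$

### 2.2 Special case: one dimension

We recall the result of [C, Section 2.2]. For $z\in\mathbb R$ let $h_z\in C^2(\mathbb R)$ solve $\mathcal Lh_z=0$ with $h_z(z)=1$ and $h_z'(z)=0$. Let $h_\infty$ and $h_{-\infty}$ be the positive decreasing and increasing exponential solutions. Then
$$v(g)=\min\{\lambda h_z(0):\ z\in[-\infty,\infty],\ \lambda\ge0,\ \lambda h_z\ge g\}.\tag{2}$$
The explicit formulas given there show that $|h_z'|+|h_z''|\le Ch_z$. Let $P^z$ be the prior with drift $-\kappa\operatorname{sgn}(X_t-z)$.

**Theorem 2.3.** *For $d=1$ and $\mathcal G\in\{\mathcal G_0,\mathcal G_2\}$ we have $N^\pm(\varepsilon,\mathcal G)\asymp\varepsilon^{-1/2}$.*

*Proof.* For the upper bound take all priors $P^y$ with $e^{-c|y|/2}\in\{1/n,2/n,\dots,1\}$, where $c$ is the constant in $\Phi$. Let $u=\lambda h_z$ attain (2). By symmetry assume $z\ge0$, and let $y$ be the largest grid point in $[0,z]$.

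Between $y$ and $z$ we have $u\le u(0)\le1$, and so $|u'|\le C\min(1,z-y)$. Elsewhere the integrand in (1) vanishes under $P^y$. Localization, Fatou's lemma and (B) give
$$\sup_\tau J(g,\tau,P^y)-v(g)\le Ce^{-cy}\min(1,z-y)^2\le C\big(e^{-cy/2}-e^{-cz/2}\big)^2\le Cn^{-2}.$$

For the lower bound let $z\in[0,1]$ and $g_z=c_1\chi h_z$. Here $\chi$ is a smooth cutoff equal to one on $[-2,2]$, and $c_1$ is so small that $g_z\in\mathcal G_2$. Let $\tau$ be the exit time of $(-2,2)$. We have $v(g_z)\le c_1h_z(0)$ by (2). So an admissible set $\mathcal Q$ contains, for every $z$, a prior with
$$\mathbb E^P\int_0^\tau e^{-rt}\big(\kappa|h_z'|+\theta_th_z'\big)(X_t)\,dt\le\varepsilon/c_1 .$$

Suppose that one prior serves both $y$ and $z$, where $y<z$. Since $h_y'',h_z''\ge2r$, the two integrands add up to at least $c(z-y)$ on the middle third of $[y,z]$. Under $Q$, the local time up to $\tau\wedge1$ at any given point of $[0,1]$ exceeds $c$ with probability at least $c$. By (A) the same is true under $P$. Thus $(z-y)^2\le C\varepsilon$, and $|\mathcal Q|\ge c\varepsilon^{-1/2}$. ∎

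### 2.3 Continuous rewards in higher dimensions

For $d\ge2$ points are polar. A stopping set can therefore come close to every point and still be hit rarely.

**Theorem 2.4.** *For $d\ge2$ we have $\log N^\pm(\varepsilon,\mathcal G_0)\asymp\varepsilon^{-d}$.*

*Proof. Lower bound.* Divide $[0,1]^d$ into $n=\ell^{-d}$ cubes of side $\ell$ with centres $x_j$. Fix $\varphi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\varphi(y)=y_1$ on $[-\frac14,\frac14]^d$. For a small fixed $c_1$, the functions
$$U_\xi(x)=1+c_1\ell^2\sum_j\xi_j\,\varphi\big((x-x_j)/\ell\big)$$
satisfy $0\le U_\xi\le2$ and $0\le\mathcal LU_\xi\le2r$. By mollification choose $\psi_\xi\in C_b^2$ with $0\le\psi_\xi\le2r$ and $|\psi_\xi-\mathcal LU_\xi|\le\ell^2$.

We now concentrate $\mathcal LU_\xi$ on small holes. Let $H\ge0$ be a $\mathbb Z^d$-periodic Green function with poles at $(\frac12,\dots,\frac12)+\mathbb Z^d$, normalized by $\frac12\Delta H=1$ away from the poles. Since $d\ge2$, it tends to infinity at the poles.

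Let $\Lambda$ be a large constant. Let $\Psi$ be smooth, concave and nondecreasing, with $\Psi(y)=y$ for $y\le\Lambda$ and $\Psi$ constant for $y\ge2\Lambda$. For small $\delta$ put
$$W(x)=\Psi\big(\delta^2H(x/\delta)\big),\qquad K=\{x:\delta^2H(x/\delta)\ge\Lambda\},\qquad u_\xi=U_\xi+\psi_\xi W.$$
Then $W$ is smooth, $0\le W\le2\Lambda$, and $\frac12\Delta W\le1$, with equality outside $K$. With $f_\delta(x)=\delta\,(H+|\nabla H|)(x/\delta)$ we obtain
$$\big|\mathcal Lu_\xi-\psi_\xi(1-\tfrac12\Delta W)\big|\le f:=\ell^2+C_\ell f_\delta,\qquad|\nabla u_\xi-\nabla U_\xi|\le C_\ell f_\delta .$$

Fix $1<q<d/(d-1)$. The function $(H+|\nabla H|)^q$ is periodic, locally integrable and bounded near the origin. Its Gaussian averages are therefore bounded if they are centred at the origin or have variance at least one. Applying (A) on the time interval $[(t-1)^+,t]$ gives $\mathbb E^Pf_\delta(X_t)\le C\delta$. Hence $\|f\|_*\le\ell^2/r+C_\ell\delta$.

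Put $b=c_1\ell$ and
$$E_j=\{x\in x_j+[-\ell/4,\ell/4]^d:\ C_\ell f_\delta(x)\le b/2\}.$$
Condition (i) of Lemma 2.2 holds, and $|E_j|\ge2^{-d-1}/n$ for small $\delta$.

We check (ii). Under $Q$ the process $W(X_t)-t$ is a martingale up to $\tau_K$. Thus $\Lambda\, Q(\tau_K\le1)\le W(0)+1\le2$. Every Borel set $E\subset[0,1]^d$ of volume at least $2^{-d-2}$ satisfies $\mathbb E^Q\int_0^11_E(X_t)\,dt\ge c_2$, with $c_2$ depending only on $d$. Choose $\Lambda=4/c_2$. Then at least $c_2/2$ of this expectation accrues before $\tau_K$, and (A) gives
$$\mathbb E^P\int_0^{\tau_K}e^{-rt}1_E(X_t)\,dt\ge c_3\qquad\text{for all }P\in\mathcal P.$$
This applies to any union of at least $n/2$ of the sets $E_j$. So (ii) holds with $t_0=c_3/n$.

Take $\ell$ small and then $\delta$ small. The gap in Lemma 2.2 is then at least $c\ell$. Since $u_\xi/(2+4r\Lambda)\in\mathcal G_0$, we get $\log N^-(c\ell,\mathcal G_0)\ge\ell^{-d}/16$.

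*Upper bound.* Let $u$ be as in Lemma 2.1. Cover $\mathbb R^d\setminus\{0\}$ with bounded overlap by balls $B_i=B(x_i,h_i)$, where $h_i=\min(|x_i|/4,1)$. The functions $u_i(y)=u(x_i+h_iy)$ satisfy
$$0\le u_i\le1,\qquad\tfrac12\Delta u_i\le r+\kappa|\nabla u_i|.$$
Testing with $\chi^2(1-u_i)$, for a cutoff $\chi$, bounds $\nabla u_i$ in $L^2(B(0,3))$. Testing with a cutoff alone then bounds $\Delta u_i$ in $L^1(B(0,2))$. Since $L^1\subset B^0_{1,\infty}$, the gradient $\nabla u_i$ lies in a fixed bounded subset of the Besov space $B^1_{1,\infty}(B(0,1))$.

For every $\eta>0$, such a set is covered by at most $\exp(C\eta^{-d})$ balls of radius $\eta$ in $L^1$ [ET, Section 3.3]. For large $\eta$ one ball suffices. Put $w_i=h_i^{d-1}\sup_{B_i}\Phi$. By the form of $\Phi$ we have $\sum_iw_i^{1/2}<\infty$. On the $i$-th ball we use the accuracy $\eta_i=\varepsilon w_i^{-1/2}$, and we paste the approximations together. This produces a field $F$ with
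$$\int|\nabla u-F|\,\Phi\le\sum_iw_i\eta_i\le C\varepsilon.$$
The field belongs to a list that does not depend on $g$. The logarithm of the length of this list is at most $C\varepsilon^{-d}\sum_iw_i^{d/2}\le C\varepsilon^{-d}$. Lemma 2.1 and (B) finish the proof. ∎

## 3 Smooth rewards in the plane

From now on $d=2$. For a disc $D$, we write $\lambda D$ for the concentric disc with $\lambda$ times the radius.

### 3.1 An exponent of harmonic measure

For $0<\rho<1$, a *$\rho$-configuration* is a finite nonempty set $A\subset\overline B(0,1)$ whose points are at least $4\rho$ apart. For $a\in A$, let $\omega_a$ be the harmonic measure of $\partial B(a,\rho)$, seen from infinity, in the complement of $\bigcup_{a'\in A}\overline B(a',\rho)$. Define
$$p=\inf\Big\{\alpha>0:\ \sup_{\rho,A}\ \sum_{a\in A}(\rho^3\omega_a)^\alpha<\infty\Big\},\qquad s=\frac p{1-p}.\tag{3}$$
Sums of this kind define the universal packing spectrum of harmonic measure, see [Ma]. We only use the definition (3).

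Let $M_G(a,\varrho)$ denote the mean of $G$ over the circle $\partial B(a,\varrho)$.

**Lemma 3.1.** *Let $2\rho\le\varrho\le1$, and let $A$ be a $\rho$-configuration whose points are at least $2\varrho$ apart. Let $G:B(0,3)\to[0,1]$ be continuous and subharmonic, and suppose that $G$ vanishes on all discs $B(a,\rho)$. Then $M_G(a,\varrho)\le C\omega_a\log(\varrho/\rho)$ for all $a\in A$.*

*Proof.* Let $G_A$ be the Green function of the complement of the discs, with pole at infinity. Since $G_A(x)\ge\log(|x|/2)$, the maximum principle gives $G\le G_A/\log(3/2)$. By Jensen's formula, $M_{G_A}(a,\varrho)=\omega_a\log(\varrho/\rho)$. ∎

**Proposition 3.2.** *We have $0.272\le p\le2/5$, and hence $0.37<s\le2/3$.*

*Proof.* The upper bound follows from $\sum_a\omega_a^\alpha\le|A|^{1-\alpha}\le C\rho^{-2(1-\alpha)}$ with $\alpha=2/5$.

For a univalent map $\phi$ on $\{|z|>1\}$ that fixes infinity, let
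$$\beta(y)=\limsup_{\gamma\to0}\frac{\log\int_0^{2\pi}|\phi'((1+\gamma)e^{i\vartheta})|^y\,d\vartheta}{\log(1/\gamma)}.$$
By [BeS] there is such a map with $\beta(1)>0.23$. The area theorem gives $\beta(2)\le1$, and $\beta$ is convex. For $\alpha=0.272$ it follows that
$$\beta(3\alpha)>0.23\,(2-3\alpha)-(1-3\alpha)=0.08832>4\alpha-1.\tag{4}$$

Suppose that $p<\alpha$. Rescale $\phi$ so that it maps $\{1<|z|<2\}$ into $B(0,\frac12)$. The function $G=\log|\phi^{-1}|$, extended by zero, is subharmonic in the plane. Take equally spaced points $z_j$ on $\{|z|=1+\gamma\}$, with spacing between $\gamma$ and $2\gamma$, and put $\delta_j=\gamma|\phi'(z_j)|$. By the distortion theorem the numbers $\delta_j$ fall into $O(\log(1/\gamma))$ dyadic classes.

Consider a class with $\delta_j\asymp\delta$. By Koebe's theorems there is $\varrho\asymp\delta$ such that the discs $B(\phi(z_j),\varrho)$ are disjoint, and $G$ is harmonic on them with $|\nabla G|\asymp\gamma/\delta$. For a small constant $c_1$, the function $(G-\log(1+\gamma)-c_1\gamma)^+$ therefore has mean at least $c\gamma$ on their boundaries. It vanishes on concentric discs of some radius $\rho\asymp\delta$.

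Lemma 3.1 shows that each of these smaller discs has harmonic measure at least $c\gamma$. Summing (3) over the classes gives $\sum_j(\delta_j^3\gamma)^\alpha\le C\log(1/\gamma)$. This means $\beta(3\alpha)\le4\alpha-1$, contrary to (4). ∎

Our main result shows that this exponent governs the stopping problem.

**Theorem 3.3.** *For $d=2$ and all $\kappa,r>0$,*
$$\lim_{\varepsilon\to0}\frac{\log\log N^\pm(\varepsilon,\mathcal G_2)}{\log(1/\varepsilon)}=s.$$

The weight $\rho^3\omega_a$ has a simple meaning. Near a piece of the stopping set with size $\rho$ and harmonic measure $\omega$, the process spends an expected time of order $\rho^2\omega$. A perturbation with bounded second derivatives can change the gradient there by order $\rho$. The next two subsections prove the lower and the upper bound.

### 3.2 Example: a self-similar stopping set

Fix $0<\alpha<p$. We show that $\log N^-(\varepsilon,\mathcal G_2)\ge c\,\varepsilon^{-\alpha/(1-\alpha)}$, with $c$ depending on $\alpha$.

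**Step 1: the building block.** For any given $c_0\in(0,1)$ there are $\gamma>0$ and a $\rho$-configuration $A$ such that
$$\omega_a\ge\gamma\ \text{ for all }a\in A,\qquad|A|\Big(\frac{c_0\rho^3\gamma}{\log(8/\rho)}\Big)^\alpha\ge1.\tag{5}$$
Indeed, take $\alpha<\alpha'<p$ and configurations along which $\sum(\rho^3\omega_a)^{\alpha'}\to\infty$. Since $|A|\le C\rho^{-2}$, we have $\rho\to0$, and the points with $\omega_a<\rho^{2/\alpha'}$ contribute a bounded amount. So for some $\gamma$, the points with $\gamma\le\omega_a<2\gamma$ contribute at least $1/\log(1/\rho)$. Delete all other points, which can only increase the remaining $\omega_a$. Lowering the exponent to $\alpha$ gains a factor of at least $\rho^{-3(\alpha'-\alpha)}$, and (5) follows. The absolute constant $c_0$ is specified in Step 4.

Put $\lambda=\rho/8$ and $\ell_k=\ell_0\lambda^k$. For words $I$ of length $k$ over $A$, define the discs of generation $k$ by
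$$D_I=B(z_I,\ell_k),\qquad|z_\emptyset|=\ell_0/2,\qquad z_{Ia}=z_I+\ell_ka/8.$$
The children $D_{Ia}$ lie in $\frac14D_I$, and their centres are at least $4\ell_{k+1}$ apart. Let $\Omega_I$ be $D_I$ without its closed children. Then $\Omega_I=z_I+\ell_k\Omega$ for a fixed domain $\Omega$.

For $\delta$ much smaller than $\lambda$, choose a finite $10\delta$-dense set $Y\subset\Omega$ at distance at least $\delta$ from $\partial\Omega$ and from the circle $\{|y|=\frac12\}$. Let $\zeta\le\delta/8$. The *holes* of $I$ are the closed discs of radius $\zeta\ell_k$ around the points of $z_I+\ell_kY$. We choose $\delta$, $\zeta$ and $\ell_0$ sufficiently small, in this order. They do not depend on the number of generations.

**Step 2: moving mass into the holes.** Let $u\in\mathcal W$ satisfy $0\le\mathcal Lu\le4r$ on the discs of generation $k$. In each $\Omega_I$ of this generation, move the mass of $\mathcal Lu$ to the nearest hole of $I$ and spread it uniformly there. Call the new density $\tilde\mu$, and let $\tilde u\in\mathcal W$ solve $\mathcal L\tilde u=\tilde\mu$. We claim that
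$$|\tilde u-u|\le\ell_k\ \text{ everywhere},\qquad|\nabla(\tilde u-u)(x)|\le\sqrt\delta\,\ell_k,\tag{6}$$
where the second bound holds if $x$ has distance at least $\delta\ell_k/2$ from the centres of these holes.

Put $w=(r-\frac12\Delta)^{-1}(\tilde\mu-\mathcal Lu)$. The first and second derivatives of the resolvent kernel are $O(|y|^{-1})$ and $O(|y|^{-2})$. No mass moves further than $11\delta\ell_k$. Let $V$ be the union of the discs of generation $k$. The mass that starts outside $B(x,22\delta\ell_k)$ contributes to $|\nabla w(x)|$ at most
$$C\delta\ell_k\int_{V\setminus B(x,22\delta\ell_k)}\frac{dy}{|x-y|^2}\le C_\rho\,\delta\log(1/\delta)\,\ell_k .$$
Here we used $|V\cap B(x,\ell_j)|\le C16^{j-k}\ell_j^2$ for $j\le k$, which holds because the children fill at most $1/16$ of their parent.

The remaining mass is $O(\delta^2\ell_k^2)$. It contributes $O(\delta\ell_k)$ at the points specified in (6), and at most $C_{\delta,\zeta}\ell_k$ at any point. Outside $2D_\emptyset$ we have $|\nabla w(x)|\le C\ell_k\ell_0^2|x-z_\emptyset|^{-2}$. Consequently
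$$\|w\|_\infty+\|\nabla w\|_{L^3}\le C_{\rho,\delta,\zeta}\,\ell_0^{2/3}\ell_k .$$

By (C), the remainder $w'=\tilde u-u-w$ solves $(r-\frac12\Delta+b\cdot\nabla)w'=-b\cdot\nabla w$. Since $\Phi\in L^{3/2}$, fact (B) and the interior $W^{2,3}$ estimate give $\|w'\|_\infty+\|\nabla w'\|_\infty\le C\|\nabla w\|_{L^3}$. This proves (6) for small $\delta$ and $\ell_0$.

**Step 3: the rewards.** We construct $u_k\in\mathcal W$ with $|u_k-1|\le2\sum_{j<k}\ell_j\le\frac12$ and the following properties.

- For each disc $D_I$ of generation $k$, the function $u_k$ is constant on $\frac34D_I$, and $r/4\le\mathcal Lu_k\le3r$ on $D_I$.
- On the holes of earlier generations, $0\le\mathcal Lu_k\le C_{\delta,\zeta}$.
- Outside $D_\emptyset$ we have $\mathcal Lu_k=r$. At all remaining points $\mathcal Lu_k=0$.

Start with $u_0=1$. Given $u_k$, let $\tilde u$ be the function from Step 2. For each disc $D_{I'}$ of generation $k+1$, take a scaled smooth cutoff $\chi_{I'}$ that is supported in $D_{I'}$ and equals one on $\frac34D_{I'}$. Put
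$$u_{k+1}=\tilde u-\sum_{I'}\chi_{I'}\,\big(\tilde u-\tilde u(z_{I'})\big).$$
On $D_{I'}$, the function $u_k$ equals a constant $y\in[\frac12,\frac32]$, and $\mathcal L\tilde u=ry$. By (6), $|\nabla\tilde u|\le\sqrt\delta\,\ell_k$ and $\Delta\tilde u=O(\ell_k)$ there. Hence
$$\mathcal Lu_{k+1}=ry+O(\ell_k+\sqrt\delta/\lambda)\qquad\text{on }D_{I'},$$
which completes the induction.

Now fix a large generation $m$. It has $n=|A|^m$ discs. Take $\varphi\in C_c^\infty(B(0,\frac34))$ with $\varphi(y)=y_1$ on $B(0,\frac23)$. For a small $c_1=c_1(\kappa,r)$ and any signs $\xi_I$, Step 2 applies to
$$u_m+c_1\ell_m^2\sum_{|I|=m}\xi_I\,\varphi\big((\cdot-z_I)/\ell_m\big).$$
Call the resulting function $\tilde u_\xi$, and put $b=c_1\ell_m$. By (6), for small $\delta$,
$$|\nabla\tilde u_\xi-\xi_Ib\,\mathbf e|\le b/4\quad\text{on}\quad E_I:=\{x:\ ||x-z_I|-\ell_m/2|<\delta\ell_m/2\}.$$

The functions $\tilde u_\xi$ and $\mathcal L\tilde u_\xi$ are nonnegative and bounded uniformly in $m$. By interior estimates $\Delta\tilde u_\xi$ is uniformly bounded too. Let $u_\xi$ be the mollification of $\tilde u_\xi$ at scale $\sigma=e^{-C_1m}$, with a large constant $C_1$.

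The Calderón–Zygmund inequality, whose constant in $L^q$ is $O(q)$ for $q\geq2$, gives $\|D^2u_\xi\|_\infty\le Cq\sigma^{-2/q}$. Taking $q=\log(1/\sigma)$, we see that $u_\xi/(Cm)\in\mathcal G_2$. Moreover, $\nabla\tilde u_\xi$ is uniformly $\frac12$-Hölder. So mollification changes the gradient by $O(\sqrt\sigma)$ and commutes with $\mathcal L$ up to $O(\sqrt\sigma)$.

Let $K$ be the union of the complement of $0.9D_\emptyset$, the doubled holes of generations $0,\dots,m$, and the closed discs $\frac13\overline D_I$ with $|I|=m$. Then condition (i) of Lemma 2.2 holds with the constant function $f=C\sqrt\sigma$.

**Step 4: reaching the last generation.** Let $|I|=k<m$. For $x\in\partial(\frac12D_I)$, let $\pi_a(x)$ be the probability that Brownian motion from $x$ hits $\overline D_{Ia}$ before it hits another child or leaves $0.9D_I$. By Harnack's inequality, $\max\pi_a\le C\min\pi_a$.

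A Brownian motion coming from infinity makes successive attempts of this kind. Each attempt hits some child with probability at least $c/\log(1/\lambda)$. Therefore $\omega_a\le C\log(1/\lambda)\min\pi_a$. From $\partial D_{Ia}$, the path reaches $\partial(\frac12D_{Ia})$ before leaving $2D_{Ia}$ with probability $\frac12$. So the whole passage from $\partial(\frac12D_I)$ to $\partial(\frac12D_{Ia})$ has probability at least $4q_0$, where
$$q_0=c_2\gamma/\log(8/\rho)$$
and $c_2<1$ is an absolute constant. We take $c_0=c_2/(2\cdot8^3)$ in (5). Then $q_0\lambda^3/2\ge|A|^{-1/\alpha}$.

We also require that the passage avoids the doubled holes of $I$ and $Ia$, and that it takes time at most $T\ell_k^2$. Since points are polar, its probability is still at least $2q_0$ for small $\zeta$ and large $T$. Choose $\ell_0$ with $\kappa\sqrt T\ell_0\le q_0$ and $T\ell_0^2\le\frac12$. By (A), the passage has conditional probability at least $q_0$ under every prior.

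The origin lies on $\partial(\frac12D_\emptyset)$. So for each word $I$ of length $m$, the process reaches $\partial(\frac12D_I)$ before time $\tau_K\wedge1$ with probability at least $q_0^m$. It then stays in $E_I$, which is disjoint from $K$, for a time $c\ell_m^2$ with probability at least $c$. Thus condition (ii) holds with $t_0=cq_0^m\ell_m^2$.

For large $C_1$ the term $\|f\|_*$ is negligible. After division by $Cm$, the gap in Lemma 2.2 is at least
$$c\,n\,(q_0\lambda^3)^m/m\ \ge\ c\,n\,(q_0\lambda^3/2)^m\ \ge\ c\,n^{1-1/\alpha}.$$
Hence $\log N^-(cn^{1-1/\alpha},\mathcal G_2)\ge n/16$ along the geometric sequence $n=|A|^m$. Monotonicity in $\varepsilon$ gives the claim. Letting $\alpha\uparrow p$ proves the lower bound in Theorem 3.3. ∎

### 3.3 General smooth rewards

Fix $p<\alpha<1$ and $0<\eta<1/10$, and write $L=\log(1/\varepsilon)$. Constants may now depend on $\alpha$ and $\eta$. We first show that solutions of $\mathcal Lh=0$ are cheap to describe.

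**Lemma 3.4.** *Let $a\in\mathbb R^2$ and $\varepsilon/2\le\ell\le1$. There is a list of at most $\exp(CL^3)$ vector fields with the following property. If $\mathcal Lh=0$ and $0\le h\le1$ on $B(a,2\ell)$, then $\nabla h$ is within $\varepsilon$ of a field in the list, uniformly on $B(a,\ell)$.*

*Proof.* Let $k$ be an integer and $\delta=\ell/(k+1)$. Consider a family of such solutions with uniform diameter at most $y$ on $B(a,\varrho)$. By (C), their differences are $Cy/\delta$-Lipschitz on $B(a,\varrho-\delta)$. Record the difference from one fixed member, up to $y/8$, on a $c\delta$-net. This splits the family into at most $\exp(Ck^2)$ families of diameter at most $y/2$ on the smaller disc.

Start with $\varrho=2\ell$ and $y=1$, and repeat $k$ times. We obtain at most $\exp(Ck^3)$ families. Within each, the gradients differ by at most $C2^{-k}/\delta$ on $B(a,\ell)$. Take $k$ of order $L$. ∎

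Let $g\in\mathcal G_2$, and let $u$ and $\mu$ be as in Lemma 2.1. Choose a power of two $R\asymp L$ such that the integral of $\Phi$ outside $[-R,R]^2$ is at most $\varepsilon$. For a closed dyadic subsquare $S$ of $[-R,R]^2$, with side $\ell$ and centre $a_S$, put
$$D_S=B(a_S,2\ell),\qquad m_S=\int_{D_S}\mu\le C\ell^2 .$$
Call $S$ *coarse* if $\ell\ge\varepsilon$ and $\ell>\varepsilon^\eta\min(1,|a_S|)$. There are at most $CL^2\varepsilon^{-2\eta}$ coarse squares.

If $S$ is not coarse, then $\ell\le\varepsilon^\eta$. Let $h_S$ solve $\mathcal Lh_S=0$ in $D_S$ with boundary values $u$, so that $0\le h_S\le1$. Put $f_S=2\kappa1_S|\nabla(u-h_S)|$. The difference $w=u-h_S$ vanishes on $\partial D_S$ and satisfies $|\Delta w|\le C(\mu+|w|+|\nabla w|)$. The Green representation in $D_S$ gives
$$\|\nabla w\|_1\le C\ell\|\Delta w\|_1,\qquad\|\nabla w\|_\infty\le C\ell^{1/3}\|\Delta w\|_3 .$$
Since $\ell$ is small, the lower-order terms can be absorbed. As $\mu\le C$, we obtain
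$$\int f_S\le C\ell m_S,\qquad f_S\le C(\ell m_S)^{1/3}.\tag{7}$$
In particular, $f_S\le C\varepsilon$ if $\ell<\varepsilon$ or $\ell m_S<\varepsilon^3$. We call the other non-coarse squares *relevant*.

Cover $[-R,R]^2\setminus B(0,\varepsilon)$ by $O(L^2)$ discs $B(z,h)$ with $h=\min(|z|/10,h_0)$. The small constant $h_0$ is chosen below. Assign each relevant square to one disc that contains its centre. Then $\ell\le C\varepsilon^\eta h$. Sort the relevant squares into classes according to this disc, the side $\ell$, and the power of two $m$ with $m\le m_S<2m$. There are at most $\Lambda:=CL^4$ classes.

The next lemma says that all but a few squares of each class may be ignored.

**Lemma 3.5.** *In each class $\mathcal A$ one can mark at most $\varepsilon^{-\alpha/(1-\alpha)-2\eta}$ squares so that the set $\mathcal U$ of unmarked squares satisfies, for all $F$ and $\tau$,*
$$\mathbb E^{P_F}\int_0^\tau e^{-rt}\Big(\sum_{S\in\mathcal U}f_S-\frac\mu\Lambda\Big)(X_t)\,dt\le CL^3\varepsilon^{1-3\eta}.\tag{8}$$

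*Proof.* In the first two steps $\mathcal U\subset\mathcal A$ is arbitrary. Let $\nu$ be the restriction of $\mu$ to $\bigcup_{S\in\mathcal A}D_S$. Let $T$ be the entrance time of $\bigcup_{S\in\mathcal U}S$, and put
$$\Gamma_t=\int_0^t\sum_{S\in\mathcal U}f_S(X_y)\,dy,\qquad U_t=\int_0^t\nu(X_y)\,dy.$$

*Step 1: only the first visit matters.* The functions $\nu$ and $\sum f_S$ are bounded by $C$. On any square of side $\ell$ their masses are at most $Cm$ and $C\ell m$, and $\ell m\ge\varepsilon^3/2$. We use the Gaussian bounds in (B) and split the resulting logarithmic kernel at distance $\varepsilon^2$. For every starting point $x$ this gives
$$\mathbb E_xU_{\ell^2}\le CLm,\qquad\mathbb E_x\Gamma_{\ell^2}\le CL\ell m.$$
If $x$ lies in a square of $\mathcal A$, the lower Gaussian bound gives $\mathbb E_xU_{\ell^2}\ge cm$.

A *visit* is a time interval of length $\ell^2$. The first visit begins at $T$. Each later one begins at the first entrance into $\bigcup_{S\in\mathcal U}S$ after the previous visit has ended. For bounded $\tau$, let $V$ be the number of visits that begin before $\tau$. Then
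$$\mathbb E\,\Gamma_\tau\le CL\ell m\,\mathbb EV,\qquad cm\,\mathbb EV\le\mathbb EU_{\tau+\ell^2}\le\mathbb EU_\tau+CLm.$$
Since $\ell\le\varepsilon^\eta$, it follows for small $\varepsilon$ that
$$\mathbb E(\Gamma_\tau-U_\tau/\Lambda)\le b_*:=CL^2\ell m,\qquad\Lambda b_*\le m.$$

This holds from every starting point, so we may apply it conditionally at $T$. As $\Gamma_T=0$, we get for arbitrary $\tau$ and $y>0$
$$\mathbb E(\Gamma_{\tau\wedge y}-U_{\tau\wedge y}/\Lambda)\le\mathbb E\big(b_*-U_T/\Lambda;\ T<\tau\wedge y\big)\le b_*\,P_F(T<y,\ U_T<m).$$
Integrate against $re^{-ry}dy$ and use $m\le C\ell^2$. The left side of (8) is then at most
$$CL^2\ell^3\ \mathbb E^{P_F}\exp\Big(-rT-\int_0^TW(X_t)\,dt\Big),\qquad W:=\frac{c_1\nu}{Lm}.\tag{9}$$
By the same splitting of the kernel as above, we can fix $c_1\le1$ so small that
$$\sup_x\int_{B(x,20\ell)}\log\frac{40\ell}{|x-y|}\,W(y)\,dy\le\frac14.\tag{10}$$

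*Step 2: removing the drift.* Let $D=B(z,4h)$, where $B(z,h)$ is the disc of the class, and let $\sigma$ be the exit time of $D$. The origin lies outside $D$. Split the path into excursions that start on $\partial B(z,3h)$ and end on $\partial D$. Each has expected discounted duration at least $ch^2$. By (B), the total expected discounted time in $D$ is at most $CLh^2$. So the expected discounted number of excursions is at most $CL$.

Choose $h_0$ so small that the Girsanov density up to $\sigma$ has a uniformly bounded moment of order $1/\eta$. This is possible because $\sigma/h^2$ has exponential tails under $Q$. If $T$ is finite, it falls into one of the excursions. By Hölder's inequality, the expectation in (9) is at most $CL\,\pi_*^{1-\eta}$, where
$$\pi_*=\sup_{|x-z|=3h}\mathbb E^Q_x\Big(e^{-\int_0^TW(X_t)dt};\ T<\sigma\Big).$$
Define
$$G(x)=\mathbb E_x^Qe^{-\int_0^\sigma W(X_t)dt},\qquad\gamma_S=M_G(a_S,10\ell).$$
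Then $0<G\le1$ and $\frac12\Delta G=WG$ in $D$, and $G=1$ on $\partial D$. The function $G$ does not depend on $\mathcal U$ or $F$.

Let $\psi\ge0$ solve $(W-\frac12\Delta)\psi=\ell^{-2}\sum_{S\in\mathcal U}1_{D_S}$ in $D$, with $\psi=0$ on $\partial D$. Start Brownian motion at $x\in S\in\mathcal U$ and run it until it leaves $B(x,\ell)\subset D_S$. By (10), with probability at least $\frac12$ this takes time at least $c\ell^2$ and accumulates $\int W(X_t)dt\le1$. So $\psi\ge c$ on these squares. The strong Markov property gives $\pi_*\le C\max_{\partial B(z,3h)}\psi$.

The function $\psi$ is harmonic in the annulus $2h<|x-z|<4h$. Harnack's inequality, Green's identity and the subharmonicity of $G$ now yield
$$\pi_*\le C\int_{\partial D}|\partial_n\psi|=2C\ell^{-2}\sum_{S\in\mathcal U}\int_{D_S}G\le C'\sum_{S\in\mathcal U}\gamma_S .$$
Therefore the left side of (8) is at most
$$CL^3\Big(\sum_{S\in\mathcal U}\ell^3\gamma_S\Big)^{1-\eta}.\tag{11}$$

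*Step 3: $G$ grows around every square.* Put $\varrho=\ell\varepsilon^{-\eta/2}\le h$. We claim that for some constant $c_2\in(0,\frac12)$,
$$M_G(a_S,\varrho)\ge(1+c_2)\gamma_S\qquad\text{for all }S\in\mathcal A.\tag{12}$$
We may assume that the left side is at most $\frac32\gamma_S$. Poisson's inequality then gives $G\le2\gamma_S$ on $B(a_S,10\ell)$.

In this disc, $G$ equals its harmonic majorant minus the Green potential of $WG$. On $D_S$ the majorant is at least $\frac23\gamma_S$ by Harnack's inequality. The potential is at most $\gamma_S/(2\pi)$ by (10). Hence $G\ge\gamma_S/2$ on $D_S$, and $\int_{D_S}\Delta G\ge c_1\gamma_S/L$. By Jensen's formula,
$$M_G(a_S,\varrho)-\gamma_S\ge\frac{c_1\gamma_S}{2\pi L}\log\frac{\varepsilon^{-\eta/2}}{10}\ge c_2\gamma_S .$$

*Step 4: counting.* For $\gamma>0$, let $n(\gamma)$ be the number of squares $S\in\mathcal A$ with $\gamma\le\gamma_S<(1+c_2/8)\gamma$. By Poisson's inequality there is a small constant $c_3$ such that $G\le(1+c_2/2)\gamma$ on the corresponding discs $B(a_S,c_3\ell)$. The subharmonic function $(G-(1+c_2/2)\gamma)^+$ vanishes on these discs. By (12), its mean over $\partial B(a_S,\varrho)$ is at least $c_2\gamma/2$.

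The centres lie on a grid of mesh $\ell$. So we can select at least $c\varepsilon^\eta n(\gamma)$ of them at mutual distance at least $2\varrho$. Rescale $B(z,h)$ to the unit disc. The selected centres then form a $\rho$-configuration with $\rho=c_3\ell/h\ge c_3\ell$. By Lemma 3.1, all its harmonic measures are at least $c\gamma/L$. Since $\alpha>p$, definition (3) gives
$$n(\gamma)\le C\varepsilon^{-\eta}(\ell^3\gamma/L)^{-\alpha}.$$
Summing over a geometric sequence of levels, we find for small $\varepsilon$ and all $y>0$
$$\#\{S\in\mathcal A:\ \ell^3\gamma_S\ge y\}\le\varepsilon^{-2\eta}y^{-\alpha}.$$

Mark the squares with $\ell^3\gamma_S\ge y_0:=\varepsilon^{1/(1-\alpha)}$. Their number is as claimed. The others satisfy
$$\sum_{S\in\mathcal U}\ell^3\gamma_S\le\int_0^{y_0}\varepsilon^{-2\eta}y^{-\alpha}\,dy\le C\varepsilon^{1-2\eta}.$$
Inserting this into (11) proves (8). ∎

*Proof of the upper bound in Theorem 3.3.* Consider the tree formed by the coarse squares, the marked squares and all their ancestors. It has depth $O(L)$ and at most
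$$n=CL^5\varepsilon^{-\alpha/(1-\alpha)-2\eta}$$
vertices. There are at most $32^n$ such trees. Call a square a *leaf* if it lies outside the tree and its parent lies in the tree. The leaves tile $[-R,R]^2$. There are at most $4n$ of them, they have side at least $\varepsilon/2$, and they are neither coarse nor marked.

On each leaf $S$, let $F$ be the approximation of $\nabla h_S$ from Lemma 3.4. Put $F=0$ outside $[-R,R]^2$. Then $F$ belongs to a list of at most $\exp(CL^3n)$ fields, and this list does not depend on $g$. Almost everywhere on $[-R,R]^2$,
$$2\kappa|\nabla u-F|\le C\varepsilon+\sum_{\text{classes}}\ \sum_{S\in\mathcal U}f_S .$$
The region outside $[-R,R]^2$ contributes $O(\varepsilon)$ in Lemma 2.1, because $|\nabla u|\le C$. Summing (8) over the classes gives
$$\sup_\tau J(g,\tau,P_F)\le v(g)+CL^7\varepsilon^{1-3\eta}.$$
Hence
$$\log N^+\big(CL^7\varepsilon^{1-3\eta},\mathcal G_2\big)\le CL^8\varepsilon^{-\alpha/(1-\alpha)-2\eta}.$$
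Let $\varepsilon\to0$, and then $\eta\downarrow0$ and $\alpha\downarrow p$. ∎

**Remark 3.6.**

1. The argument of Subsection 3.2 works unchanged in $\mathbb R^d$ for rewards that depend on two coordinates. Thus $\log N^-(\varepsilon,\mathcal G_2)\ge\varepsilon^{-s+o(1)}$ for every $d\ge2$. We do not determine the exponent for $\mathcal G_2$ when $d\ge3$.

2. Let $d\ge2$, and let $(P^z)$ be a family of priors indexed by a bounded subset of some $\mathbb R^k$. Suppose that $J(g,\tau,P^z)$ is Hölder continuous in $z$, uniformly in $\tau$ and $g\in\mathcal G_2$. If the family contained a worst-case prior for every $g\in\mathcal G_2$, a net in the parameter set would make $N^+(\varepsilon,\mathcal G_2)$ polynomial in $1/\varepsilon$. By the first remark this is impossible.

3. The envelope formula (2) has no such extension either. Suppose that it held on $\mathcal G_2$, for some $d\geq2$, with nonnegative $C^2$ functions $h_z$ indexed as above and satisfying $\mathcal Lh_z\ge0$ and $h_z(0)=1$. Suppose also that $z\mapsto\nabla h_z$ is Hölder continuous for $\|\cdot\|_*$. By (1), localization and Fatou's lemma, the priors $P_{\nabla h_z}$ with $z$ in a net would again give a polynomial bound on $N^+(\varepsilon,\mathcal G_2)$.
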